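# Loop-wise Control Variates for Optimal Variance Reduction in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates (CVs) lower the variance of policy gradient estimates at no cost in bias. Cheng, Yan and Boots proved that, given exact value functions, the CV built from the natural ordering of states and actions is better than the CV built from any other ordering. We ask what is best among *all* unbiased single-trajectory estimators. If the dynamics may vary with time, the natural ordering is still optimal, and its variance typically grows like $h^2$ in the horizon $h$. If the dynamics is time-invariant and the start state recurs, we show that a factor of order $h$ can be saved. We give an exactly unbiased closed-form estimator that needs no value function and has variance $O(\tau^2h)$, where $\tau$ bounds the mean time to return to the start. This rate is minimax optimal. For every finite ergodic MDP we also determine the optimal leading constant: it is the Cramér–Rao constant plus a term due to the final state. That term vanishes under a generic controllability condition, and one estimator then attains the optimum without knowing the dynamics.

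**Keywords:** Reinforcement Learning, Policy Gradient, Control Variate

## 1 Introduction

Policy gradient methods [1] rely on Monte Carlo estimates whose variance grows quickly with the horizon. The usual remedy is a control variate (CV) that depends on the current state or state-action pair [2, 3]. Cheng, Yan and Boots [4] observed that the randomness of future actions can be cancelled too (see also [5]). Their main theorem says that, when optimal CVs are available, the *natural ordering* $S_t\to A_t\to S_{t+1}\to\cdots$ leaves the least variance among all orderings in the law of total variance.

Later work sharpened this result. Huang and Jiang [6] added the gradient of the Q-function to the CV. Their estimator, DR-PG, meets the Cramér–Rao bound on tree-structured MDPs when its inputs are exact. Kallus and Uehara [7] attain the bound on general MDPs as the number of trajectories grows, without exact unbiasedness. Pan, Draye and Schölkopf [8] showed that exact value functions minimize the covariance matrix within the family of [4].

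With noisy transitions, however, even DR-PG with exact inputs has variance of order $h^2$. So do the centered likelihood-ratio estimators of Glynn and Olvera-Cravioto [9]. The gradient itself is of order $h$, so a longer trajectory does not reduce the relative error. Discounted and regenerative estimators [10, 11] avoid this but are biased for the finite-horizon gradient. The unbiased estimator of Wang and Rhee [12] targets the steady-state derivative instead.

In this paper we replace optimality among orderings by optimality among all unbiased estimators, and we remove the need for exact value functions.

- For time-varying dynamics, no unbiased estimator beats the natural ordering (Theorem 1).
- For time-invariant dynamics with a recurrent start state, a new estimator, LoopCV, is exactly unbiased and has variance linear in $h$, at the minimax rate (Theorem 2).
- For finite ergodic MDPs, we find the limit of the minimal variance divided by $h$. A single estimator attains it at almost every dynamics (Theorem 3).

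Theorems 2 and 3 are the main results. They build on two older ideas. One is to average over permutations of regenerative cycles, or to condition on transition counts [13, 14, 15]. The other is the leave-one-out baseline [16]. Our contribution is a baseline that makes the permutation average lower the *order* of the variance at a fixed horizon, together with matching lower bounds.

## 2 Problem Setup and Background

We use the notation of [4]. The MDP has horizon $h$, Borel state and action spaces $\mathcal S$ and $\mathcal A$, a fixed start state $s_1$, a known cost with $|c|\le1$, and unknown dynamics $d$. A trajectory $(S_1,A_1,\dots,S_h,A_h)$ is generated by $A_t\sim\pi_{S_t}$ and $S_{t+1}\sim d_{S_t,A_t}$. We write $C_t=c(S_t,A_t)$ and $X_t=(S_t,A_t,S_{t+1})$. A colon denotes summation, so the objective is $J=\mathbb E[C_{1:h}]$.

Let $N_t=N(S_t,A_t)=\nabla\log\pi_{S_t}(A_t)$, where $\nabla$ is the gradient in the policy parameter $\theta$. We assume that
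$$\mathbb E[N_t\mid S_t]=0,\qquad \mathbb E[\|N_t\|^p\mid S_t]\le(p\nu)^p\quad\text{for all }p\ge1 .$$
This covers bounded scores, and Gaussian policies whose mean has bounded gradient. The policy gradient is
$$\nabla J=\mathbb E[G],\qquad G=G_{1:h},\qquad G_t=N_tC_{t:h}.$$

The dynamics is *stationary* if one kernel is used at every step, and *time-varying* if each step may have its own kernel. Given a class of dynamics, a function of the trajectory is *unbiased* if its mean is $\nabla J$ under every member of the class. It is a *CV* if its mean is zero under every member. An estimator may be tuned to the true $d$, for example through exact value functions, provided it remains unbiased on the whole class. Except in Theorem 1(a), the class consists of all stationary dynamics.

### 2.1 Trajectory-wise Control Variates

Let $\mathcal F_t=\sigma(S_1,A_1,\dots,S_t)$. For square-integrable $Y$, the difference $Y-\mathbb EY$ is the sum of the orthogonal terms
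$$\Delta^A_tY=\mathbb E[Y\mid\mathcal F_t,A_t]-\mathbb E[Y\mid\mathcal F_t],\qquad \Delta^S_tY=\mathbb E[Y\mid\mathcal F_{t+1}]-\mathbb E[Y\mid\mathcal F_t,A_t].$$
By a *TrajCV* we mean a sum $\sum_tZ_t$ in which $Z_t$ depends on the history up to $A_t$ and has mean zero over $A_t\sim\pi_{S_t}$. The optimal CV of the natural ordering is the TrajCV $\sum_t\Delta^A_tY$. It leaves the *residue*
$$\operatorname{Res}(Y)=\sum_{t<h}\operatorname{Var}[\Delta^S_tY].$$
Applied to $G_t$ and the variables from $S_t$ on, this gives the estimator of [4]. Applied to $G$, it gives DR-PG [6]. With $v_t(s)=\mathbb E[C_{t:h}\mid S_t=s]$, we have
$$\Delta^S_tG=N_{1:t}\,\delta_t+\nabla\delta_t,\qquad \delta_t=v_{t+1}(S_{t+1})-\mathbb E[v_{t+1}(S_{t+1})\mid S_t,A_t].\tag{1}$$

### 2.2 Finite Ergodic MDPs

We call a stationary MDP *finite ergodic* if $\mathcal S$ and $\mathcal A$ are finite, every $\pi_s(a)$ is positive, and the state transition matrix $P$ under $\pi$ is irreducible and aperiodic. Let $\mu$ be its invariant law, and let $\mathbb E_\mu$ refer to the two-sided chain in equilibrium.

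Put $\bar c(s)=\sum_a\pi_s(a)c(s,a)$ and $\rho=\mu(\bar c)$. Let $v$ solve $v=\bar c-\rho+Pv$ with $\mu(v)=0$. For a transition $x=(s,a,s')$, define
$$\delta(x)=v(s')-\sum_yd_{s,a}(y)v(y),\qquad \psi(x)=\big(N(s,a)+\nabla\log\mu(s)\big)\delta(x)+\nabla\delta(x).$$
The function $\psi$ is the on-policy form of the long-run influence function in [7]. Finally, set
$$\kappa=\mathbb E_\mu[\delta^2],\qquad \mathcal I=\mathbb E_\mu[NN^\top],\qquad \Sigma_{\rm CR}=\mathbb E_\mu[\psi\psi^\top].$$

## 3 Why the Natural Ordering Is Not Enough

We first determine how far the optimality of the natural ordering extends, and how much variance it leaves.

**Theorem 1.**

*(a) Let $Y$ be $G$ or $G_t$. If $T$ has the same mean as $Y$ under every time-varying dynamics, then $\operatorname{Var}[T]\succeq\operatorname{Res}(Y)$ under every dynamics for which $T$ is square-integrable.*

*(b) In a finite ergodic MDP, $\operatorname{Res}(G)=\frac12\kappa\,\mathcal I\,h^2+o(h^2)$.*

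All proofs are in Appendix A. Part (a) contains the ordering theorem of [4], because every feasible ordering there yields a CV for all time-varying dynamics. (Reparameterization noise can be averaged out given the trajectory, and a random start is obtained by prepending a step.) It also removes the tree assumption from the optimality statement of [6]. It is an analogue, for Markov models and exact unbiasedness, of the description of augmentation terms in [17].

By part (b), the residue is quadratic in $h$ as soon as transition noise affects the value function. By part (a), no better critic or simulator can change this. An improvement must use some structure in the dynamics, and the most common structure is that it does not depend on time.

## 4 Loop-wise Control Variates

### 4.1 A Cancellation Strategy

Consider a toy problem in which the pairs $(N_t,C_t)$ are i.i.d. and $C_t$ contains noise of unknown law. Then
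$$G=\sum_tN_tC_t+\sum_{t<k}N_tC_k .$$
The second sum has mean zero and causes the excess variance.

A baseline cannot cancel it, because a baseline only produces terms $N_tC_k$ with $k<t$. Averaging over permutations of time cannot cancel it either, because that gives each pair $t\ne k$ the weight $\frac12$. The two together do cancel it. If we first subtract the TrajCV $\sum_tN_tC_{1:t-1}$ and then average, every cross term disappears.

In an MDP, the exchangeable pieces are the loops between visits to $s_1$. The last piece is cut off by the horizon and cannot be moved. The baseline must therefore be small near time $h$, while keeping the same average weight on the cross terms. Since $\int_0^13x(1-x)\,dx=\frac12$, this suggests the baseline $3(1-t/h)\,C_{1:t-1}$.

### 4.2 Design of LoopCV

Cut the trajectory just before each visit to $s_1$. This gives $K\ge0$ complete *loops*, followed by a *tail* that runs from the last visit through step $h$. For piece $i$, define the following.

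- $L_i$ is its number of steps.
- $W_i$ is the sum of its costs.
- $M_i$ is the sum of its scores $N_t$.
- $\Gamma_i$ is the sum of $N_tC_k$ over steps $t\le k$ within the piece.

We write $L_*,W_*,M_*,\Gamma_*$ for the tail. During piece $i\le K+1$ we use the baseline
$$B_i=\frac1h\sum_{j<i}W_j\big(3(h-L_{1:i-1})+L_j\big),\tag{2}$$
which is known when the piece begins. We subtract the resulting TrajCV from $G$ and average over the $K!$ orders of the loops. The average has a closed form, which we call LoopCV:
$$\boxed{\ \widetilde G=\sum_{i=1}^K\Big[\Gamma_i+M_i\Big(W_*-\frac{W_{1:K}-W_i}{h}\,(L_i+L_*)\Big)\Big]+\Gamma_*-M_*B_{K+1}.\ }\tag{3}$$
It takes $O(h)$ vector operations and uses no value function, model or tuning parameter.

**Theorem 2.**

*(a) For every $h$ and every stationary dynamics, $\mathbb E[\widetilde G]=\nabla J$.*

*(b) Suppose that, from every state, the expected number of steps until the next visit to $s_1$ is at most $\tau$. Then for all $h\ge\tau$,*
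$$\operatorname{Tr}\operatorname{Var}[\widetilde G]\le c_0\,\nu^2\tau^2h,$$
*where $c_0$ is a universal constant.*

*(c) For every even $\tau$ and every multiple $h$ of $\tau$, there is a finite MDP satisfying the hypothesis of (b) on which every unbiased estimator has variance at least $\nu^2\tau^2h/24$. On this MDP, $\operatorname{Res}(G)=\nu^2\tau h^2/8$.*

Parts (a) and (b) hold for general state and action spaces. On the MDP in (c), LoopCV improves on DR-PG with exact inputs by a factor of order $h/\tau$.

### 4.3 The Optimal Variance

Now fix a finite ergodic MDP. The CVs form a linear space. Subtracting from each coordinate of $G$ its $L^2$ projection onto this space gives an unbiased estimator whose covariance is smallest in the Loewner order. We denote this covariance by $\operatorname{Opt}_h$. It is the Barankin bound [18] of the problem, and it plays the role of the residue when *all* CVs are allowed.

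To state its limit we need a few definitions. A random variable is *blind* if its conditional mean given $S_1=s$, $A_1=a$ does not depend on $a$, for every $s$. A function $f:\mathcal S\to\mathbb R$ is *uncontrollable* if $f(S_{k+1})$ is blind for every $k\ge1$. The dynamics is *controllable* if only constants are uncontrollable. This is a rank condition of Kalman type. When $|\mathcal A|\ge2$ it holds for Lebesgue-almost every $d$, because the vectors $d_{s,a}-d_{s,a'}$ then span all vectors with zero sum.

A function $g$ on the transitions of positive probability is *centered* if $\mathbb E[g(X_t)\mid S_t]=0$. Let $\mathcal H$ be the finite-dimensional space of functions $u(x;y)$ such that $u(\cdot\,;y)$ is centered for each $y\in\mathcal S$. Give it the inner product
$$\langle u,u'\rangle=\sum_y\mu(y)\,\mathbb E_\mu[u(X_1;y)\,u'(X_1;y)].$$
Let $\mathcal T$ be the subspace of those $u$ that satisfy two conditions.

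- **(T1)** $u(x;\cdot)$ is uncontrollable for every $x$.
- **(T2)** For some $b:\mathcal S\to\mathbb R$, the variable $\sum_{t=1}^ku(X_t;S_{k+1})+b(S_{k+1})$ is blind for every $k\ge1$.

Let $\chi_0(y)=\mathbb E_\mu[W_*-\rho L_*\mid S_h=y]$ and $\chi=\chi_0-\mu(\chi_0)$. Thus $\chi$ measures what the final state reveals about recent costs. Let $e_j$ be the orthogonal projection onto $\mathcal T$ of the $j$th coordinate of $N(s,a)\chi(y)$, and put
$$\Sigma_{\rm end}=(\langle e_i,e_j\rangle)_{ij}.$$

**Theorem 3.**

*(a) In every finite ergodic MDP,*
$$\lim_{h\to\infty}\operatorname{Opt}_h/h=\Sigma_{\rm CR}+\Sigma_{\rm end},$$
*while the Cramér–Rao bound is $h\Sigma_{\rm CR}+o(h)$.*

*(b) If the dynamics is controllable, then $\Sigma_{\rm end}=0$.*

*(c) For finite $\mathcal S$ and $\mathcal A$, there is an estimator that depends only on the trajectory, the policy and the cost, is unbiased for every stationary dynamics, and has covariance $h\Sigma_{\rm CR}+o(h)$ in every controllable finite ergodic MDP.*

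The estimator in (c) is given in (12) below. It subtracts from LoopCV a TrajCV fitted on the first $\sqrt h$ steps, and then averages over all trajectories with the observed transition counts.

## 5 Example and Discussion

Let $\mathcal S=\mathcal A=\{\pm1\}$, $s_1=1$ and $c(s,a)=s$. Take $\pi_s(a)\propto e^{\theta a}$ at $\theta=0$, and $d_{s,a}(s')=(1+\beta as')/2$ with $|\beta|<1$. Then $N=a$, $\delta=s'-\beta a$ and $\psi=(a+\beta s)\delta$.

The dynamics is controllable exactly when $\beta\ne0$. At $\beta=0$ the states are fair coin flips, $\chi(y)=y$, and $N\chi\in\mathcal T$ with $b=0$. Hence
$$\operatorname{Res}(G)\sim\frac{1-\beta^2}{2}\,h^2,\qquad \operatorname{Opt}_h\sim\begin{cases}(1-\beta^4)\,h,&\beta\ne0,\\ 2h,&\beta=0.\end{cases}$$
At $\beta=0$ the optimal variance is asymptotically twice the Cramér–Rao bound, so $\Sigma_{\rm end}$ cannot be dropped. When the last few actions influence the final state, they serve as CVs for it. Otherwise its noise remains.

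Our results have three limits. The linear rate requires a start state that is revisited, which excludes many continuous control problems without resets. The sharp constant is proved only for finite MDPs, pointwise in $d$. At uncontrollable dynamics, the estimator attaining the limit in Theorem 3(a) is tuned to $d$, and we do not know whether this can be avoided.

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 1

**(a)** We may assume $|\mathcal S|\ge2$, since otherwise the residue is zero. Put $Z=T-Y$. It suffices to show that $\Delta^S_tZ=0$ for each $t<h$.

The range of the orthogonal projection $\Delta^S_t$ is the closed span of the variables
$$w(X_t)\prod_{j\le t}\mathbf 1_{D_j}(S_j,A_j),\qquad w(s,a,s')=\mathbf 1_B(s')-\mathbb P(S_{t+1}\in B\mid S_t=s,A_t=a),$$
with $B$ and $D_j$ measurable. By splitting each $D_j$ in two, we may assume that some state $\dagger_j$ appears in no pair of $D_j$.

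Define $d'$ from $d$ by sending, at each step $j<t$, every pair outside $D_j$ to $\dagger_{j+1}$. Under $d'$, the event $(S_t,A_t)\in D_t$ forces $(S_j,A_j)\in D_j$ for all $j\le t$. On such trajectories the laws under $d'$ and $d$ agree.

Define $d''$ from $d'$ by multiplying the kernel at step $t$ by $1+w\mathbf 1_{D_t}\ge0$. Then
$$0=\mathbb E_{d''}[Z]-\mathbb E_{d'}[Z]=\mathbb E_d\Big[Z\,w(X_t)\prod_{j\le t}\mathbf 1_{D_j}(S_j,A_j)\Big],$$
as required. The argument also allows the policy and cost to depend on time.

**(b)** We have $v_{t+1}=(h-t)\rho+v-P^{h-t}v$, and $P^kv\to0$ geometrically. So $\delta_t-\delta(X_t)$ decays geometrically in $h-t$. Also $\nabla\delta_t$ is uniformly bounded, because
$$\nabla(P^kv)=P^k\nabla v+\sum_{j<k}P^{k-1-j}(\nabla P)P^jv .$$
By (1),
$$\operatorname{Res}(G)=\sum_{t<h}\mathbb E\big[N_{1:t}N_{1:t}^\top\,\delta(X_t)^2\big]+O(h^{3/2}).$$
Dropping the last $\lceil\sqrt t\rceil$ scores from $N_{1:t}$ changes the $t$th summand by $o(t)$. Given the remaining scores, $\delta(X_t)^2$ has mean $\kappa+o(1)$, uniformly. The summand is therefore $t\kappa\mathcal I+o(t)$. ∎

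### A.2 Proof of Theorem 2

**(a)** The baselines (2) are bounded and known at the start of their pieces. Hence
$$\sum_{i\le K}\big[\Gamma_i+M_i(W_{i+1:K}+W_*-B_i)\big]+\Gamma_*-M_*B_{K+1}\tag{4}$$
is $G$ minus a TrajCV, and so it is unbiased.

Restrict to the event that $K=k$ and the loop lengths are $l_1,\dots,l_k$. By the Markov property and stationarity, the law of the trajectory is then a product of one factor for each loop and one for the tail. The factor of a loop depends on its length but not on its position. So the law is invariant under a uniformly random permutation of the loops, and the permutation average of (4) is unbiased.

In a uniform order, loop $j$ precedes loop $i$ with probability $\frac12$. For distinct $i,j,l$, loop $j$ precedes and loop $l$ follows loop $i$ with probability $\frac16$. The remaining time in (2) is $L_i+L_*$ plus the lengths of the loops that follow $i$. The average baseline of loop $i$ is therefore
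$$\frac1h\sum_{j\ne i}W_j\Big[\tfrac32(L_i+L_*)+\tfrac12(h-L_*-L_i-L_j)+\tfrac12L_j\Big]=(W_{1:K}-W_i)\Big(\frac12+\frac{L_i+L_*}{h}\Big).$$
The average cost of the loops that follow $i$ is $\frac12(W_{1:K}-W_i)$, and $B_{K+1}$ is invariant. So the average of (4) is (3).

**(b)** Extend the trajectory forever, and let $E_1,E_2,\dots$ be its i.i.d. loops. The tail is a prefix of $E_{K+1}$. Write $L,W,M,\Gamma$ for a generic loop, $m=\mathbb EL$, and $\bar M=\max_{k\le L}\|N_{1:k}\|$.

In this proof, $\lesssim$ hides constants that depend only on the moment order $p$. We write $Y=\mathcal O(a)$ if $\|Y\|_{L^p}\lesssim a$ for every $p$. A function $\phi$ of a loop has *scale* $a$ if
$$\mathbb E\|\phi\|^p\lesssim a^pm/\tau\qquad\text{for all }p\ge2 .$$
By Cauchy–Schwarz, a product of functions of scales $a$ and $a'$ has scale $aa'$, and it obeys this bound for $p=1$ too.

We use the Burkholder–Rosenthal inequality [19]. For martingale differences $D_k$ in a Hilbert space and $p\ge2$,
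$$\mathbb E\sup_k\|D_{1:k}\|^p\lesssim\mathbb E\Big(\sum_k\mathbb E[\|D_k\|^2\mid\text{past}]\Big)^{p/2}+\sum_k\mathbb E\|D_k\|^p.\tag{5}$$

**Lemma 1.** *Under the hypothesis of (b), with $h\ge\tau$, the following hold.*

1. *$L$ and $W$ have scale $\tau$, and $\bar M$ has scale $\nu\sqrt\tau$.*
2. *If $\phi$ has scale $a$, then $\phi(E_{K+1})=\mathcal O(a)$.*
3. *If also $\|\mathbb E\phi\|\lesssim am/\tau$, then $\sum_{i\le K}\phi(E_i)=h\,\mathbb E\phi/m+\mathcal O(a\sqrt{h/\tau})$.*

*Proof.* From any state, the next visit to $s_1$ occurs within $\lceil2\tau\rceil$ steps with probability at least $\frac12$. So the time to that visit is $\mathcal O(\tau)$. Since $L^p\le p\sum_{t\le L}(L-t+1)^{p-1}$, the Markov property gives $\mathbb EL^p\lesssim\tau^{p-1}m$ for all $p\ge1$. Moreover $|W|\le L$, and (5) gives $\mathbb E\bar M^p\lesssim\nu^p(\mathbb EL^{p/2}+m)$. This proves item 1.

Let $n(l)$ be the expected number of visits to $s_1$ in steps $1,\dots,l$. Wald's identity gives $n(l)\le(l+\tau)/m$. By the strong Markov property, any window of $l$ steps contains at most $n(l)$ visits in expectation. Summing over the time at which $E_{K+1}$ starts,
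$$\mathbb E\|\phi(E_{K+1})\|^p=\sum_{t\le h}\mathbb P(S_t=s_1)\,\mathbb E\big[\|\phi\|^p\mathbf 1\{L>h-t\}\big]\le\frac{\mathbb E[\|\phi\|^p(L+\tau)]}{m}\lesssim a^p .$$
The last step is Cauchy–Schwarz. This proves item 2.

For item 3, the function $\phi'=\phi-L\,\mathbb E\phi/m$ has mean zero and scale $a$, and
$$\sum_{i\le K}\phi(E_i)=(h-L_*)\frac{\mathbb E\phi}{m}+\sum_{i\le K+1}\phi'(E_i)-\phi'(E_{K+1}).$$
The index $K+1$ is a stopping time for the loops. It equals the number of visits to $s_1$ by time $h$, so the Markov property gives $\mathbb E(K+1)^q\le q!\,n(h)^q\le q!\,(2h/m)^q$ for integers $q\ge1$. By (5), the middle sum is $\mathcal O(a\sqrt{h/\tau})$. Item 2 handles the other error terms. ∎

Define
$$\rho=\mathbb EW/m,\qquad \eta=\mathbb E[ML]/m,\qquad \gamma=\mathbb E[\Gamma-\rho ML]/m,\qquad \hat\rho=W_{1:K}/h .$$
In the finite case this $\rho$ agrees with Section 2.2. Since $\|\Gamma\|\le L\bar M$, both $\|\eta\|$ and $\|\gamma\|$ are $\lesssim\nu\sqrt\tau$. With all sums over $i\le K$, equation (3) reads
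$$\begin{aligned}\widetilde G={}&\sum(\Gamma_i-\rho M_iL_i)-(\hat\rho-\rho)\sum M_iL_i+M_{1:K}(W_*-\rho L_*)\\&-(\hat\rho-\rho)M_{1:K}L_*+\frac1h\sum M_iW_i(L_i+L_*)+\Gamma_*-M_*B_{K+1}.\end{aligned}$$

Lemma 1 and $\mathbb EM=0$ give the following estimates.

- For the tail, $L_*$ and $W_*$ are $\mathcal O(\tau)$, $M_*=\mathcal O(\nu\sqrt\tau)$, and $\Gamma_*=\mathcal O(\nu\tau^{3/2})$.
- $\hat\rho-\rho=\mathcal O(\sqrt{\tau/h})$, $M_{1:K}=\mathcal O(\nu\sqrt h)$, and $\sum M_iL_i=h\eta+\mathcal O(\nu\tau\sqrt h)$.
- $\sum M_iW_i=\mathcal O(\nu\sqrt\tau\,h)$, $\sum M_iW_iL_i=\mathcal O(\nu\tau^{3/2}h)$, and $B_{K+1}=3\hat\rho L_*+\frac1h\sum W_iL_i=\mathcal O(\tau)$.

By Hölder's inequality, the second line of the display is $\mathcal O(\nu\tau^{3/2})$. Using $h(\hat\rho-\rho)=\sum(W_i-\rho L_i)-\rho L_*$ and $L_{1:K}=h-L_*$ in the first line, we obtain
$$\widetilde G=h\gamma+\sum_{i\le K}\varphi(E_i)+M_{1:K}(W_*-\rho L_*)+\mathcal O(\nu\tau^{3/2}),\tag{6}$$
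where
$$\varphi=\Gamma-\rho ML-\eta(W-\rho L)-\gamma L .$$
The function $\varphi$ has mean zero and scale $\nu\tau^{3/2}$. So every random term in (6) is $\mathcal O(\nu\tau\sqrt h)$, which proves (b).

**(c)** Write $\tau=2k$ and $h=n\tau$. Take actions $\pm1$ and $\pi_s(a)\propto e^{\theta\nu a}$ at $\theta=0$, so that $N_t=\nu A_t$.

Each loop lasts $2k$ steps, and the state records the position in the loop. During the first $k$ steps the cost is zero, and the state also records the running sum of the actions. Let $Q$ be the sum of these $k$ actions. The dynamics then draws $\xi\in\{\pm1\}$ with mean $\beta\operatorname{sign}(Q)$. The next $k$ states record $\xi$ and have cost $\xi$.

We have $\nabla J=\beta\,nk\nu\,\mathbb E|Q|$, and the Fisher information for $\beta$ at $\beta=0$ is at most $n$. Hölder's inequality gives $(\mathbb E|Q|)^2\ge(\mathbb EQ^2)^3/\mathbb EQ^4\ge k/3$. By the Cramér–Rao inequality, the variance at $\beta=0$ is at least
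$$nk^3\nu^2/3=\nu^2\tau^2h/24 .$$

At $\beta=0$, the term (1) is nonzero only for $t=(2i-1)k$, where it equals $k\xi N_{1:t}$. Hence
$$\operatorname{Res}(G)=\nu^2k^3\sum_{i\le n}(2i-1)=\nu^2\tau h^2/8 .\qquad∎$$

### A.3 Lemmas for Theorem 3

Fix a finite ergodic MDP. From now on, constants may depend on it.

Let $\mathcal C$ be the $\sigma$-field generated by the transition counts of $X_1,\dots,X_{h-1}$. The counts determine $S_h$, by comparing entries to and exits from each state. Given $\mathcal C$, the transitions are uniform over all compatible paths and $A_h\sim\pi_{S_h}$, whatever $d$ is. So conditioning on $\mathcal C$ turns an unbiased estimator into an unbiased estimator. We write
$$Y\simeq Y'\quad\text{if}\quad\big\|\mathbb E[Y-Y'\mid\mathcal C]\big\|_{L^2}=o(\sqrt h).$$

For $u\in\mathcal H$, let $\Lambda u=\sum_{t<h}u(X_t;S_h)$, which is $\mathcal C$-measurable. We regard centered functions $g(x)$ as elements of $\mathcal H$. Then
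$$\mathbb E[\Lambda u]=o(\sqrt h),\qquad\mathbb E[\Lambda u\,\Lambda u']=h\langle u,u'\rangle+o(h).\tag{7}$$
To see this, drop the last $\lceil\sqrt h\rceil$ summands, at a cost of $O(h^{1/4})$ in $L^2$. Given the remaining transitions, $S_h$ has law $\mu+o(1)$ uniformly. For each fixed $y$, the terms $u(X_t;y)$ are martingale differences, and (7) follows.

**Lemma 2.** *Let $g$ be centered. Let $f_t=f(X_{t-r},\dots,X_{t-1})$ for a fixed $r$, and let $\bar f(y)=\mathbb E_\mu[f_t\mid S_t=y]$. For a state $y$, let $E^y_1,E^y_2,\dots$ be the loops at $y$, of which $K_y$ are complete by time $h$.*

1. *$\sum_{r<t<h}f_t\,g(X_t)\simeq\sum_{t<h}\bar f(S_t)\,g(X_t)$.*
2. *$f_h\,\Lambda g\simeq\bar f(S_h)\,\Lambda g$.*
3. *If $\phi$ is a square-integrable, mean-zero function of a loop at $y$, then $\sum_{i\le K_y}\phi(E^y_i)\simeq\Lambda g_\phi$. Here $g_\phi$ is the centered function determined by*
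$$\mathbb E_\mu[g_\phi\,g']=\mu(y)\,\mathbb E\Big[\phi(E^y_1)\sum_{t\in E^y_1}g'(X_t)\Big]\quad\text{for all centered }g'.\tag{8}$$
4. *If $\bar f=0$, then $hf_h\simeq\Lambda u$ for some $u\in\mathcal H$.*

*Proof.* Let $\Pi_y$ average over permutations of the $K_y$ complete loops at $y$. These permutations preserve both the law and the counts, so $\mathbb E[\Pi_yY\mid\mathcal C]=\mathbb E[Y\mid\mathcal C]$. We have $K_y/h\to\mu(y)$. The event $K_y<\mu(y)h/2$ has exponentially small probability, so we discard it when handling polynomially bounded variables.

We use Hoeffding's decomposition [20]. Let $k$ be a bounded mean-zero function of $q$ i.i.d. loops, and put $k^{(1)}(e)=\sum_{j\le q}\mathbb E[k\mid j\text{th loop}=e]$. The average of $k$ over ordered $q$-tuples of distinct loops among the first $n$ is
$$U_n=\frac1n\sum_{i\le n}k^{(1)}(E^y_i)+V_n,$$
where $V_n$ is a reverse martingale with $\|V_n\|_{L^2}=O(1/n)$. By Doob's inequality, $\|V_{K_y}\|_{L^2}=O(1/h)$.

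At a visit to $y$ preceded by at least $r$ complete loops, $f_t$ is a fixed function of the last $r$ of them. The mean of this function under i.i.d. loops is $\bar f(y)$.

*Item 1.* By linearity we may assume that $\bar f=0$ and that $g$ is supported on transitions out of one state $y$. Up to a bounded error, the sum is then a sum over $r<i\le K_y$ of a kernel in the loops $i-r,\dots,i$. This kernel is the product of a mean-zero function of the first $r$ loops and a mean-zero function of the last. Hence $k^{(1)}=0$, and $\Pi_y$ maps the sum to $(K_y-r)V_{K_y}$, which is bounded in $L^2$.

*Item 2.* We may assume $\bar f=0$. On $\{S_h=y\}$ we have $\Pi_y(f_h\Lambda g)=U_{K_y}\Lambda g$. The first factor is bounded and tends to zero in probability, and $\|\Lambda g\|_{L^4}=O(\sqrt h)$.

*Item 3.* Both sides are linear in $\phi$. By Doob's inequality and (8), both have $L^2$ norm $O(\sqrt h\,\|\phi\|_{L^2})$. So it suffices to treat a family of $\phi$ with dense span.

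Expanding $\phi$ in martingale differences along the loop shows that we may take
$$\phi=\mathbf 1\{\text{the loop begins with }\omega\}\;g(\text{the next transition}).$$
Here $\omega$ is a possibly empty path from $y$ that has not returned to $y$, and $g$ is centered.

Let $f_t$ indicate that a copy of $\omega$ ends at $S_t$. Then $\sum_{i\le K_y}\phi(E^y_i)=\sum_tf_tg(X_t)+O(1)$, which is $\simeq\Lambda(\bar fg)$ by item 1. By orthogonality of martingale differences, the right side of (8) is $\mathbb E_\mu[f_t\,g(X_t)g'(X_t)]=\mathbb E_\mu[\bar fgg']$. So $g_\phi=\bar fg$.

*Item 4.* On $\{S_h=y\}$,
$$h\,\Pi_yf_h=\frac h{K_y}\sum_{i\le K_y}k^{(1)}(E^y_i)+hV_{K_y}.$$
The last term is bounded in $L^2$. The sum is $O(\sqrt h)$ in $L^4$, so replacing $h/K_y$ by $1/\mu(y)$ costs $o(\sqrt h)$ in $L^2$. Now apply item 3, multiply by the $\mathcal C$-measurable indicator of $\{S_h=y\}$, and sum over $y$. ∎

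The lower bound needs a known algebraic fact. It is a special case of [22], and we include a short proof.

**Lemma 3.** *Let $Y$ be a matrix of indeterminates with at least as many rows as columns. Let $F$ be a row vector of complex polynomials in $Y$ and a further variable $\lambda$. If $F(Y,\lambda)f=0$ whenever $Yf=0$, then $F=QY$ for some row vector $Q$ of polynomials.*

*Proof.* Suppose $F_1=\dots=F_{j-1}=0$. Then $F_j$ vanishes whenever column $j$ of $Y$ is a combination of the earlier columns. By continuity, it vanishes whenever the first $j$ columns are dependent.

The maximal minors of a matrix of indeterminates generate a prime ideal [21]. By the Nullstellensatz, $F_j$ is therefore a polynomial combination of the $j\times j$ minors of the first $j$ columns.

Expanding such a minor along its last column gives a polynomial combination of rows of $Y$ whose first $j-1$ entries vanish and whose $j$th entry is that minor. Subtracting multiples of these rows from $F$ preserves the hypothesis and makes $F_j=0$. Induction on $j$ finishes the proof. ∎

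**Lemma 4.** *Let $u\in\mathcal T$, with $b$ as in (T2). Then $\mathbb E[Z\,(\Lambda u+b(S_h))]=0$ for every CV $Z$ and every $h$.*

*Proof.* Introduce a variable $z_x$ for each $x\in\mathcal S\times\mathcal A\times\mathcal S$, and put
$$F_y(z)=\sum_{\text{trajectories with }s_h=y}Z\cdot\prod_{t\le h}\pi_{s_t}(a_t)\prod_{t<h}z_{x_t}.$$
Since $Z$ is a CV, $\sum_yF_y(z)=0$ for every stochastic kernel $z$. Being a polynomial identity, this extends to all complex $z$ with $\sum_{s'}z_{s,a,s'}=1$ for all $s,a$.

Suppose that $(z,\lambda,f)$ satisfies
$$\sum_{s'}z_{s,a,s'}f_{s'}-\lambda f_s=0\qquad\text{for all }s,a.\tag{9}$$
We claim that $\sum_yF_y(z)f_y=0$.

If $\lambda$ and all $f_s$ are nonzero, then $z'_{s,a,s'}=z_{s,a,s'}f_{s'}/(\lambda f_s)$ has unit row sums. Telescoping along paths gives $F_y(z')=\lambda^{1-h}F_y(z)f_y/f_{s_1}$, and the claim follows. Any other solution with $f\ne0$ is a limit of such solutions: choose $y$ with $f_y\ne0$, perturb $(\lambda,f)$, and solve (9) for the entries $z_{s,a,y}$. The case $f=0$ is trivial.

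Apply Lemma 3 with $Y_{(s,a),s'}=z_{s,a,s'}-\lambda\mathbf 1\{s=s'\}$. It shows that $\sum_yF_y(z)f_y$ is a linear combination of the polynomials
$$z^n\lambda^k\Big(\sum_{s'}z_{s,a,s'}f_{s'}-\lambda f_s\Big),\tag{10}$$
where $z^n=\prod_xz_x^{n_x}$.

Extend $u$ by zero to transitions of probability zero, and set
$$\Xi_{n,k}=\sum_xn_x\,u(x;S_{k+1})+\sum_{t\le k}u(X_t;S_{k+1})+b(S_{k+1}).$$
Define a linear functional by
$$\Phi(z^n\lambda^kf_y)=d^n\,\mathbb E[\Xi_{n,k}\mid S_1=y],$$
where $d^n$ is $z^n$ evaluated at the true dynamics. By the Markov property, $\Phi$ sends (10) to
$$d^n\big(\mathbb E[\Xi_{n,k+1}\mid S_1=s,A_1=a]-\mathbb E[\Xi_{n,k+1}\mid S_1=s]\big).$$
This is zero, because (T1) and (T2) make $\Xi_{n,k+1}$ blind. Therefore
$$0=\Phi\Big(\sum_yF_yf_y\Big)=\mathbb E[Z(\Lambda u+b(S_h))].\qquad∎$$

### A.4 Proof of Theorem 3

All the estimators and projections involved are linear in the direction of differentiation. It therefore suffices to treat a scalar parameter.

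**Step 1: the expansion of LoopCV.** We apply Lemma 2 to (6). By item 3, $\sum_{i\le K}\varphi(E_i)\simeq\Lambda g_\varphi$.

In the product term of (6), replacing $M_{1:K}$ by $\Lambda N=N_{1:h-1}$ costs $O(1)$ in $L^2$. Conditioning on $\mathcal C$ lets us replace $C_h$ by $\bar c(S_h)$. After that, $(W_*-\rho L_*)\mathbf 1\{L_*\le r\}$ is a function of the last $r$ transitions. By Lemma 1, the truncation error tends to zero in $L^4$ as $r\to\infty$, uniformly in $h$. So item 2 shows that the product term is $\simeq\chi_0(S_h)\Lambda N$.

Put
$$\psi'=g_\varphi-\mathbb E[g_\varphi\mid s,a],\qquad \alpha(s,a)=\mathbb E[g_\varphi\mid s,a]+\mu(\chi_0)N(s,a).$$
The function $\alpha$ has mean zero under each $\pi_s$. We check that $\psi'=\psi$.

Take $w$ with $\mathbb E[w\mid s,a]=0$, and perturb $d$ to $d(1+\epsilon w)$. Loop lengths have locally uniform geometric tails, so we may differentiate loop expectations at $\epsilon=0$. The quotient rule, (8) and $\mu(s_1)=1/m$ give
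$$\partial_\epsilon\gamma=\frac1m\,\mathbb E\Big[\varphi\sum_{t\le L}w(X_t)\Big]=\mathbb E_\mu[\psi'w].$$
On the other hand, $\nabla\mathbb EW=\mathbb E\Gamma$ and $\nabla\mathbb EL=\mathbb E[ML]$, so $\gamma=\nabla\rho$. Differentiating $v=\bar c-\rho+Pv$ in $\epsilon$ and integrating against $\mu$ gives $\partial_\epsilon\rho=\mathbb E_\mu[\delta w]$. Its gradient in $\theta$ is $\mathbb E_\mu[\psi w]$. Both $\psi$ and $\psi'$ have mean zero given $(s,a)$, so they are equal. We have shown that
$$\widetilde G\simeq h\gamma+\Lambda u_G,\qquad u_G=\psi+\alpha+N\chi.\tag{11}$$

The scores of the model are the variables $\Lambda w$ with $w$ as above. Both $\alpha$ and $N\chi$ are orthogonal to every such $w$. By (7) and (11), the projection of $\widetilde G$ onto the scores has variance $h\Sigma_{\rm CR}+o(h)$. This variance is the Cramér–Rao bound.

**Step 2: the lower bound.** Let $u^\star$ be the projection of $u_G$ onto $\mathcal T$. Let $R=\Lambda u^\star+b(S_h)$, with $b$ from (T2). If $T$ is unbiased, then $T-\widetilde G$ is a CV. By Lemma 4, (7) and (11),
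$$\operatorname{Cov}[T,R]=\operatorname{Cov}[\widetilde G,R]=h\|u^\star\|^2+o(h),\qquad\operatorname{Var}[R]=h\|u^\star\|^2+o(h).$$
Cauchy–Schwarz gives $\operatorname{Opt}_h\ge h\|u^\star\|^2-o(h)$.

We now compute $\|u^\star\|^2$. First, $\psi\in\mathcal T$ with $b=0$. Second, $\Lambda\alpha$ is a CV, so Lemma 4 and (7) give $\alpha\perp\mathcal T$. Third, $\langle\psi,N\chi\rangle=0$ because $\mu(\chi)=0$. Hence $\|u^\star\|^2=\Sigma_{\rm CR}+\Sigma_{\rm end}$.

**Step 3: the upper bound.** Let $\mathcal N$ be the subspace of those $u\in\mathcal H$ for which some sequence of CVs satisfies $Z_h\simeq\Lambda u$. We claim that $\mathcal N^\perp\subseteq\mathcal T$.

Let $\zeta=(\zeta_1,\dots,\zeta_r)$ be a finite sequence of functions on $\mathcal S\times\mathcal A$, each with mean zero under every $\pi_s$. Define
$$Z_\zeta=\sum_{k\le r}\zeta_k(S_{h-k},A_{h-k}),\qquad\bar\zeta(y)=\mathbb E_\mu[Z_\zeta\mid S_h=y].$$
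Then
$$\mu(\bar\zeta f)=\sum_k\mathbb E_\mu[\zeta_k(S_1,A_1)f(S_{k+1})].$$
So $f$ is uncontrollable if and only if $\mu(\bar\zeta f)=0$ for all $\zeta$.

Let $u\perp\mathcal N$. For centered $g$, the product $Z_\zeta\sum_{t<h-r}g(X_t)$ is a TrajCV. By item 2 of Lemma 2, $g(x)\bar\zeta(y)\in\mathcal N$. Choosing $g(x)=\mu(\bar\zeta\,u(x;\cdot))$ gives $\mathbb E_\mu[g^2]=0$. As $\zeta$ is arbitrary, this proves (T1).

Next consider $\mathbb E[Z_\zeta\Lambda u]$. By (T1), the summands of $\Lambda u$ with $t<h-k$ are orthogonal to $\zeta_k(S_{h-k},A_{h-k})$. Hence
$$\lim_{h\to\infty}\mathbb E[Z_\zeta\Lambda u]=\ell(\zeta):=\sum_k\mathbb E_\mu\Big[\zeta_k(S_1,A_1)\sum_{t\le k}u(X_t;S_{k+1})\Big].$$
If $\bar\zeta=0$, item 4 of Lemma 2 gives $hZ_\zeta\simeq\Lambda u'$, and so $u'\in\mathcal N$. By (7), $\ell(\zeta)=\langle u',u\rangle=0$.

The linear functional $\ell$ therefore factors through $\zeta\mapsto\bar\zeta$. So there is a function $b$ with $\ell(\zeta)+\mu(\bar\zeta b)=0$ for all $\zeta$. This is (T2), and the claim is proved.

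It follows that $u_G-u^\star\in\mathcal T^\perp\subseteq\mathcal N$. Let $Z_h$ be corresponding CVs. The estimator $\mathbb E[\widetilde G-Z_h\mid\mathcal C]$ is unbiased, and it equals $h\gamma+\Lambda u^\star$ up to $o(\sqrt h)$ in $L^2$. Its variance is $h\|u^\star\|^2+o(h)$. This proves (a).

**Step 4: controllable dynamics.** By (T1), the elements of $\mathcal T$ now do not depend on $y$. Since $\mu(\chi)=0$, we get $N\chi\perp\mathcal T$, which proves (b).

For (c), fix $r=|\mathcal S|$. A function $f$ is uncontrollable if and only if $(d_{s,a}-d_{s,a'})P^{k-1}f=0$ for all $s,a,a'$ and $k\ge1$. By Cayley–Hamilton it suffices to check $k\le r$. So controllability says exactly that the linear map $(\zeta_1,\dots,\zeta_r)\mapsto(\mu(y)\bar\zeta(y))_y$ is onto the vectors with zero sum. This is an open condition on ergodic $d$. Let $\zeta^d$ be the minimum-norm solution of $\bar\zeta=\chi$, and write $\alpha^d$ for $\alpha$.

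Both are continuous in $d$. Indeed,
$$\mu(y)\chi_0(y)=\frac1m\,\mathbb E\sum_{t\le L}\mathbf 1\{S_t=y\}(C_{1:t}-t\rho),$$
and $\mathbb E[g_\varphi\mid s,a]$ is determined by (8) with $g'$ a function of $(s,a)$ only. These loop expectations are continuous because the tails of $L$ are locally uniformly geometric. The minimum-norm solution of a surjective linear system is continuous in its data.

Let $h_0=\lfloor\sqrt h\rfloor$, and let $\hat d$ be the empirical kernel of $X_1,\dots,X_{h_0}$. Set $(\hat\alpha,\hat\zeta)=(\alpha^{\hat d},\zeta^{\hat d})$ if $\hat d$ is defined, ergodic and controllable, and all these coefficients are at most $h$ in absolute value. Otherwise set them to zero. For $h>h_0+r$, define
$$G^\star=\mathbb E\Big[\widetilde G-\sum_{h_0<t<h}\hat\alpha(S_t,A_t)-N_{1:h-r-1}\,Z_{\hat\zeta}\ \Big|\ \mathcal C\Big].\tag{12}$$
For smaller $h$, take $G^\star=\widetilde G$. The subtracted terms form a bounded TrajCV, so $G^\star$ is unbiased for every stationary dynamics.

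Now let $d$ be ergodic and controllable. The probability that $\hat d$ is undefined or lies outside a fixed neighborhood of $d$ is exponentially small in $h_0$. By continuity and the cutoff at $h$, we get $(\hat\alpha,\hat\zeta)\to(\alpha^d,\zeta^d)$ in $L^4$.

Replacing the estimated coefficients by their limits changes (12) by $o(\sqrt h)$ in $L^2$. This follows from martingale orthogonality for the first subtracted term, and from Hölder's inequality for the second. With the limiting coefficients, the two terms are $\simeq\Lambda\alpha$ and $\simeq\Lambda(N\chi)$, the latter by item 2 of Lemma 2. By (11),
$$G^\star=h\gamma+\Lambda\psi+o(\sqrt h)\quad\text{in }L^2 .$$
Hence $\operatorname{Var}[G^\star]=h\Sigma_{\rm CR}+o(h)$. ∎
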